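# The Statistical Value of Internal Positivity Side-Information

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how much the knowledge that a system is positive improves its worst-case identification error. A single-input single-output system, initially at rest, is observed at $N$ consecutive instants in white Gaussian noise of variance $\sigma^2$. The loss is the total squared error of the modeled output. If the system has a stable non-negative realization with $n$ states, we show that constrained least squares has risk at most a universal constant times $\sigma^2 n\log(2+\frac{\log N}{n})$, for every input. For an impulse input and $n\le N$, no estimator does better, up to a constant. In particular, the parametric rate $\sigma^2n$ persists up to data lengths exponential in $n$. For externally positive systems of order $n$, with $3\le n\le N$ and the same input, the risk is at least a constant times $\sigma^2n\log(2+N/n)$. The separation also holds for typical random binary inputs when $3\le n\le N^{1/4}$. The proof rests on a structure theorem for renewal sequences, which bounds the metric entropy of the characteristic polynomials of stable non-negative matrices. The estimator is non-convex, and its computation is not addressed.

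## I. Introduction

Models of heat flow, compartmental transport and populations have variables that cannot become negative. There are two ways to express this. A system is *externally positive* if its impulse response is non-negative. It is *internally positive* if it has a state-space realization with non-negative entries [1]. Realization theory explains how the two notions differ algebraically. A non-negative realization may fail to exist, and when it exists it may need many more states than the order of the system [2].

Both notions have been used in identification. External positivity is imposed in [4], [5], and stable positive models are fitted to state measurements in [6]. Khosravi and Smith [3] treat internal positivity as side-information for impulse response estimation. Their kernel-based scheme outperforms schemes that impose only non-negativity, and they attribute this to the additional information carried by internal positivity. Their evidence is numerical. It leads to the question studied here: *is internal positivity statistically more informative than external positivity, and by how much?*

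Counting parameters does not answer this question, since both classes of order $n$ have dimension $2n+1$. What matters is the cost of searching for the poles. Without positivity, Ostrovskii [7] shows that a sequence satisfying an unknown recurrence of order $n$ can be denoised with squared error $O(\sigma^2n\log N\,\log^2(en)\log(eN/n))$. Sparse sums of sinusoids give a lower bound of order $\sigma^2n\log(eN/n)$. For non-negative matrices, the results of Dmitriev and Dynkin [9] and Karpelevich [10] describe where a single eigenvalue may lie, but not which combinations of eigenvalues occur. The closest statistical phenomenon that we know is due to Gao, Han and Zhang [8]. They show that monotonicity replaces a logarithm by an iterated logarithm in the estimation of step functions. We know of no earlier minimax rate for the identification of internally positive systems from input-output data.

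This paper shows that a stable non-negative realization with $n$ states replaces the factor $\log(2+N/n)$ by $\log(2+\frac{\log N}{n})$, and that the latter factor is optimal. External positivity does not remove the logarithm. Neither does the existence of a non-negative realization of unrestricted size. The upper bound holds for every input and does not require the number of states to be known.

The proof has three steps. First, we show that the spectral density of each state is close, in relative entropy, to a mixture of periodic combs centered at roots of unity. Second, we use this to count the possible phase responses of the denominator. Third, we pass from phase to gain, which allows arbitrary inputs.

## II. Notations

The letters $C$ and $c$ denote positive universal constants, which may change between occurrences. We write $a\asymp b$ if $cb\le a\le Cb$. Logarithms are natural unless a base is shown, and $\log^+=\max(\log,0)$. The Euclidean norm and the induced matrix norm are denoted by $\|\cdot\|$. A matrix is *stable* if its spectral radius is less than one.

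The circle $\mathbb T=\mathbb R/\mathbb Z$ is identified with $[0,1)$, and $\zeta_x=e^{2\pi ix}$. The Lebesgue measure of $E\subseteq\mathbb T$ is $|E|$. A *density* is a non-negative integrable function $\tau$ on $\mathbb T$. We write $\tau(E)=\int_E\tau$ and call $\tau(\mathbb T)$ its mass.

For a sequence or power series $u$, the $N\times N$ lower triangular Toeplitz matrix $[u_{i-j}]$ is denoted by $\mathrm T_u$. It acts on an infinite sequence through the first $N$ entries. Throughout, $N\ge2$ and
$$
\beta=1-\frac1N,\qquad S=\lceil2\log_2N\rceil,\qquad D(n,N)=n\log\Big(2+\frac{\log N}{n}\Big).
$$
Since $D(n,N)/n$ is non-increasing in $n$, the function $D(\cdot,N)$ is subadditive.

## III. Minimax Identification with Positivity Side-Information

Let $g^\star$ be the impulse response of a system that is initially at rest. A known input $u$ is applied, and the output is measured at $t=0,\dots,N-1$. Accordingly,
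$$
y=\mathrm T_ug^\star+w,\qquad w\sim\mathcal N(0,\sigma^2\mathbb I).
$$
A realization $(\mathrm A,\mathrm b,\mathrm c,d)$ has the impulse response $g_0=d$, $g_t=\mathrm c\mathrm A^{t-1}\mathrm b$ for $t\ge1$.

**Definition 1.** Let $\mathscr G_n$ be the set of impulse responses having a realization with a stable $\mathrm A\in\mathbb R^{n\times n}$. Let $\mathscr E_n$ consist of the non-negative elements of $\mathscr G_n$. Let $\mathscr I_n\subseteq\mathscr E_n$ consist of those for which such a realization can be chosen with non-negative entries.

For a class $\mathscr C$ of impulse responses, the minimax risk is
$$
R(\mathscr C,u)=\inf_{\hat g}\ \sup_{g^\star\in\mathscr C}\ \mathbb E\|\mathrm T_u(\hat g-g^\star)\|^2,
$$
where the infimum is over all estimators. No bound on the gain and no stability margin is imposed.

**Problem.** Determine $R(\mathscr I_n,u)$ and compare it with $R(\mathscr E_n,u)$.

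Since $\mathscr I_n$ is not closed, we call a measurable $\hat g\in\mathscr I_n$ a *least squares estimate* if
$$
\|y-\mathrm T_u\hat g\|^2\le\inf_{g\in\mathscr I_n}\|y-\mathrm T_ug\|^2+\sigma^2. \tag{1}
$$
Such an estimate can be selected among the realizations with rational entries. The next theorem is our main result.

**Theorem 1.** For every $n\ge1$, every input $u$ and every impulse response $g^\star$, a least squares estimate satisfies
$$
\mathbb E\|\mathrm T_u(\hat g-g^\star)\|^2\le3\inf_{g\in\mathscr I_n}\|\mathrm T_u(g-g^\star)\|^2+C\sigma^2D(n,N).
$$
In particular, $R(\mathscr I_n,u)\le C\sigma^2D(n,N)$.

The proof occupies Sections IV–VI. A lower bound requires an input that excites the system.

**Assumption 1.** There are an integer $m\le N$ and a scalar $\alpha>0$ such that $\alpha\|g\|\le\|\mathrm T_ug\|\le2\alpha\|g\|$ for every $g$ supported on $\{0,\dots,m-1\}$.

**Theorem 2.** Let Assumption 1 hold and $1\le n\le m$.

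i) We have $R(\mathscr I_n,u)\ge c\,\sigma^2D(n,m)$.

ii) If $n\ge3$, then $R(\mathscr E_n,u)\ge c\,\sigma^2n\log(2+m/n)$. For any given $\rho\in(e^{-3/m},1)$, the same bound holds for the subclass of $\mathscr E_n$ on which $\rho^{-t}g_t$ has a finite positive limit.

*Proof.* See Appendix A. ∎

**Corollary 3.** Let $n\ge3$. The relations
$$
R(\mathscr I_n,u)\asymp\sigma^2n\log\Big(2+\frac{\log N}n\Big),\qquad R(\mathscr E_n,u)\ge c\,\sigma^2n\log\Big(2+\frac Nn\Big)
$$
hold for the impulse input whenever $n\le N$. For an input of independent uniform signs, they hold for all $n\le N^{1/4}$, with probability tending to one as $N\to\infty$.

*Proof.* See Appendix B. ∎

**Remark 1.** The subclass in Theorem 2 ii) lies in the class $\mathscr P_\rho$ of [3], whose elements are internally positive [3, Corollary 6]. Thus, internal positivity, a bound on the order and a known dominant pole together do not remove the logarithm in the worst case. The gain in Theorem 1 comes from the number of states of the non-negative realization.

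## IV. The Spectral Density of a Single State

Let $\mathrm A$ be stable and non-negative, and fix a state $l$. Let $f_k\ge0$ be the total weight of the walks of length $k$ that start at $l$ and first return to $l$ at their last step. Splitting a closed walk at its returns to $l$ gives the renewal identity
$$
\big[(\mathbb I-\zeta\mathrm A)^{-1}\big]_{ll}=\frac1{1-f(\zeta)},\qquad f(\zeta)=\sum_{k\ge1}f_k\zeta^k. \tag{2}
$$
Since $\sum_k(\mathrm A^k)_{ll}<\infty$, we have $f(1)<1$. We show that the real part of (2) can concentrate substantially only near roots of unity.

**Definition 2.** For integers $q\ge1$ and $0\le s<S$, let
$$
K_{q,s}=\{x\in\mathbb T:\operatorname{dist}(qx,\mathbb Z)\le2^{-s-1}\}.
$$
Let $U_{q,s}$ be the uniform probability density on $K_{q,s}$, so that $U_{1,0}=1$. A *comb mixture* is a finite non-negative combination of the densities $U_{q,s}$.

**Theorem 4.** Let $f_k\ge0$ satisfy $\sum_{k\ge1}f_k\le1$. Define $\Psi(x)=1-f(\beta\zeta_x)$ and $\mu=\operatorname{Re}(1/\Psi)$. Then there is a comb mixture $\tau$ of mass at most $70$ such that
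$$
\int_{\mathbb T}\mu\log^+\frac\mu\tau\le C.
$$

The constant depends neither on $f$ nor on $N$. The proof borrows three classical ideas: the additive structure of the level sets of a characteristic function [11], the potential theory behind weak-type estimates for conjugate functions [13], and Hyers' doubling argument [12].

*Proof.* Write $\Psi=\psi+i\chi$ with $\psi,\chi$ real. We have
$$
\psi(x)\ge\psi(0)=|\Psi(0)|\ge1/N,\qquad|\Psi|\le2,\qquad|\Psi'|\le2\pi\max_kk\beta^k\le2\pi N.
$$
Moreover, $\Psi(-x)=\overline{\Psi(x)}$ and $\mu=\psi/|\Psi|^2$. By the mean value property, $\int\psi=\int\mu=1$. The identity
$$
\Psi(x)+\Psi(x')-\Psi(x+x')=\Psi(0)+\sum_kf_k\beta^k(1-\zeta_x^k)(1-\zeta_{x'}^k),
$$
together with $|ab|\le\frac12(|a|^2+|b|^2)$, yields
$$
|\Psi(x+x')-\Psi(x)-\Psi(x')|\le\psi(x)+\psi(x'). \tag{3}
$$
In particular,
$$
\psi(x\pm x')\le2\psi(x)+2\psi(x'),\qquad|\Psi(x\pm x')|\le2|\Psi(x)|+2|\Psi(x')|. \tag{4}
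$$
For $j\ge-1$, define
$$
\eta_j=2\cdot4^{-j},\qquad E_j=\{|\Psi|\le\eta_j\},\qquad\psi_j=\max_{E_j}\psi,\qquad\omega_j=\frac{\psi_j|E_j|}{\eta_j^2},
$$
with $\omega_j=0$ when $E_j$ is empty. We have $E_{-1}=E_0=\mathbb T$, and $E_j$ is empty for large $j$. An index $j\ge0$ with $E_j\ne\emptyset$ is called *good* if $\psi_j\le\eta_j/256$, and *bad* otherwise. Since $\int\psi=1$, a good index has $E_j\ne\mathbb T$. In particular, the index $0$ is bad.

*Step 1: Little weight lies beyond a bad index.* Let $k\ge0$, and let $x\in E_k$ attain $\psi_k$. For $x'\in E_k$, (4) gives $x-x'\in E_{k-1}$ and $\psi_k\le2\psi(x')+2\psi(x-x')$. Integrating over $x'\in E_k$, we obtain $\omega_k\le64\,\eta_{k-1}^{-2}\int_{E_{k-1}}\psi$. At each point of $\mathbb T$, the sum of $\eta_{k-1}^{-2}$ over the $k$ with $\eta_{k-1}\ge|\Psi|$ is at most $\frac{16}{15}|\Psi|^{-2}$. Hence,
$$
\sum_{k\ge j}\omega_k\le70\,\mu(E_{j-1})\le70,\qquad j\ge0. \tag{5}
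$$

Next, we claim that
$$
\mu(E_{j+1})\le6|E_j|/\eta_j,\qquad j\ge0. \tag{6}
$$
This is trivial for $j=0$. For $j\ge1$, define $v$ on the open right half-plane by $v(h)=0$ if $|h|\le1$, and
$$
v(h)=\operatorname{Re}\Big(h-\frac1h\Big)-3\arctan\frac{|h|^2-1}{2\operatorname{Re}h}\qquad\text{if }|h|>1.
$$
The arctangent equals $\frac\pi2-\arg\frac{h+i}{h-i}$. Thus, $v$ is continuous, and harmonic away from $|h|=1$. If $t=|h|-1/|h|\in[0,2]$, then $v(h)\le t-3\arctan(t/2)\le0$. So $v$ has a local maximum at each point with $|h|=1$, and it is therefore superharmonic.

Compose $v$ with the holomorphic function $h(\zeta)=\eta_j/(1-f(\beta\zeta))$. Since $h(0)=\eta_j<1$, we get $\int v(\eta_j/\Psi)\le0$. On the unit circle, $\operatorname{Re}(h-1/h)=\eta_j\mu\,(1-|h|^{-2})$. Also, $|h|\ge1$ exactly on $E_j$, and $|h|\ge4$ on $E_{j+1}$. It follows that $\frac{15}{16}\eta_j\mu(E_{j+1})\le\frac{3\pi}2|E_j|$, which proves (6).

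If $j$ is bad, then $|E_j|/\eta_j\le256\,\omega_j$. By (5) and (6), this gives $\sum_{k\ge j+2}\omega_k\le C\omega_j$. Let $B_k$ be the number of bad indices smaller than $k$. We conclude that
$$
\sum_{k\ge0}B_k\omega_k=\sum_{j\text{ bad}}\ \sum_{k>j}\omega_k\le\sum_{j\ge0}(\omega_{j+1}+C\omega_j)\le C. \tag{7}
$$

*Step 2: For each good index $j$, there are $q\ge1$ and $0\le s<S$ such that*
$$
E_{j+2}\subseteq K_{q,s}\subseteq E_j. \tag{8}
$$
Set $\delta=\eta_j/256\ge1/N$. Then $E_j=\{|\Psi|\le256\delta\}$ and $E_{j+2}=\{|\Psi|\le16\delta\}$. On $E_j$ we have $\psi\le\delta$, so (3) gives
$$
|\Psi(x+x')-\Psi(x)-\Psi(x')|\le2\delta,\qquad x,x'\in E_j. \tag{9}
$$
We have $0\in E_j\ne\mathbb T$ and $\chi(0)=0$. At the right endpoint of the component of $E_j$ containing $0$, we have $|\chi|\ge255\delta$. Hence, there is a smallest $\theta>0$ with $|\chi(\theta)|=16\delta$. The interval $\Theta=[-\theta,\theta]$ satisfies
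$$
\chi(\Theta)=[-16\delta,16\delta],\qquad|\Psi|\le17\delta\ \text{ on }\Theta.
$$
The bound on $\Psi'$ implies $\theta\ge N^{-2}$.

Consider the closed set $H=\{x:2^kx\in E_j\text{ for all }k\ge0\}$, which contains $0$. By (9), $2\max_H|\chi|\le\max_H|\chi|+2\delta$. Thus, $|\Psi|\le3\delta$ on $H$. For $x,x'\in H$, (9) now gives $|\Psi(2^k(x-x'))|\le8\delta$ for all $k$, so $x-x'\in H$. Consequently, $H$ is a proper closed subgroup of $\mathbb T$, that is, $H=\{0,\frac1q,\dots,\frac{q-1}q\}$ for some $q\ge1$.

Let $x_0\in E_{j+2}$. Given $x_k\in E_{j+2}$, choose a real number $a_k\in\Theta$ with $\chi(a_k)=-\chi(x_k)$. By (9), $|\Psi(x_k+a_k)|\le4\delta$. By (4), the point $x_{k+1}=2(x_k+a_k)$ is again in $E_{j+2}$. The point $z=x_0+\sum_{k\ge0}2^{-k}a_k$ satisfies
$$
2^kz=(x_k+a_k)+\sum_{l>k}2^{k-l}a_l.
$$
The last sum lies in $\Theta$, so $|\Psi(2^kz)|\le23\delta$ for all $k$. Therefore, $z\in H$, and we have shown that
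$$
E_{j+2}\subseteq H+[-2\theta,2\theta].
$$
On the other hand, add four elements of $\Theta$ successively to an element of $H$. By (9), $|\Psi|$ stays at most $79\delta$. Thus, $H+[-4\theta,4\theta]\subseteq E_j\ne\mathbb T$, which forces $8q\theta<1$. Choose the integer $s$ with $2q\theta\le2^{-s-1}<4q\theta$. Then $s\ge0$, $2^s\le N^2/4$, and (8) holds.

*Step 3: The mixture.* Let $(q_j,s_j)$ be given by Step 2, and define
$$
\tau=\omega_0U_{1,0}+\sum_{j\text{ good}}\omega_jU_{q_j,s_j}.
$$
Its mass is at most $70$ by (5). Let $x\in E_k\setminus E_{k+1}$ with $k\ge0$. Let $j$ be the largest good index with $j\le k-2$, or $j=0$ if there is none. Then $k-j\le B_k+2$. By (8), or directly if $j=0$, we have $\tau(x)\ge\omega_j/|E_j|=\psi_j/\eta_j^2$. Hence,
$$
\mu(x)\le16\,\psi_k/\eta_k^2\le16^{B_k+3}\,\tau(x).
$$
The first inequality also gives $\mu(E_k\setminus E_{k+1})\le16\,\omega_k$. Therefore,
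$$
\int\mu\log^+\frac\mu\tau\le16\log16\sum_{k\ge0}(B_k+3)\,\omega_k,
$$
which is bounded due to (5) and (7). ∎

## V. Counting the Denominators of Positive Systems

Let $\mathcal D_n$ be the set of real polynomials $p(\zeta)=\prod_{j=1}^n(1-\lambda_j\zeta)$ with all $|\lambda_j|<1$. We equip it with the distance
$$
\Delta(p,\tilde p)=\max_{|\zeta|=1}\Big|\log\frac{p(\zeta)}{\tilde p(\zeta)}-\log\frac{p(1)}{\tilde p(1)}\Big|,
$$
where the logarithm is the branch on the closed unit disk that vanishes at $0$. Our aim is to cover the subset
$$
\mathcal F_n=\{\det(\mathbb I-\beta\zeta\mathrm A):\mathrm A\in\mathbb R^{n\times n}\text{ is stable and non-negative}\}.
$$
With each $p\in\mathcal D_n$, we associate the group delay of the corresponding all-pass filter,
$$
\nu_p(x)=n-2\operatorname{Re}\frac{\zeta_xp'(\zeta_x)}{p(\zeta_x)}=\sum_{j=1}^n\operatorname{Re}\frac{1+\lambda_j\zeta_x}{1-\lambda_j\zeta_x}>0. \tag{10}
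$$
This density has mass $n$. We write $F_p(x)=\nu_p([0,x])$.

**Definition 3.** The *cells* of $p$ are the $20n$ consecutive intervals $[x_{k-1},x_k)$ that partition $[0,1)$ and have $\nu_p$-mass $1/20$ each. The *cost* of $p$ with respect to a density $\tau$ is
$$
\operatorname{cost}(p,\tau)=\sum_{I\text{ cell of }p}\log^+\frac1{\tau(I)}.
$$

The cost measures how many digits are needed to name a point in each cell, using the coordinate defined by $\tau$. The next theorem says that a short list of densities serves all positive systems. The random rounding in its proof is a variant of Maurey's empirical method [14].

**Theorem 5.** There is a set of at most $\exp(CD(n,N))$ strictly positive densities, each of mass at most $422n$, such that every $p\in\mathcal F_n$ has cost at most $CD(n,N)$ with respect to one of them.

*Proof.* Let $p=\det(\mathbb I-\beta\zeta\mathrm A)\in\mathcal F_n$. For each state $l$, let $\mu_l$ and $\tau_l$ be given by (2) and Theorem 4. By (10),
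$$
\nu_p=2\operatorname{Re}\operatorname{tr}(\mathbb I-\beta\zeta_x\mathrm A)^{-1}-n\le2\sum_l\mu_l.
$$
Write $\tau=\sum_l\tau_l=\sum\gamma_{q,s}U_{q,s}$, so that $\sum\gamma_{q,s}\le70n$. The function $(a,b)\mapsto a\log^+(a/b)$ is convex, positively homogeneous and non-decreasing in $a$. By Jensen's inequality, every cell $I$ satisfies
$$
\frac1{40}\log^+\frac1{40\,\tau(I)}\le\sum_l\int_I\mu_l\log^+\frac{\mu_l}{\tau_l}.
$$
Summing over the cells gives
$$
\operatorname{cost}(p,\tau)\le Cn. \tag{11}
$$

We now replace $\tau$ by a member of a fixed list. Set $\Gamma=2+S/n$, so that $n\log\Gamma\le CD(n,N)$. For a finitely supported array $\kappa=(\kappa_{q,s})$ of non-negative integers, define
$$
\tau^\kappa=140n+\sum_{q\ge1}\sum_{s=0}^{S-1}\Big(\sqrt q\,\kappa_{q,s}+\frac1{\Gamma q^2}\Big)U_{q,s}.
$$
The list consists of the $\tau^\kappa$ with $\sum\sqrt q\,\kappa_{q,s}\le280n$. Their masses are at most $422n$. Summing $\Gamma^{280n-\sum\sqrt q\,\kappa_{q,s}}$ over all arrays shows that their number is at most
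$$
\Gamma^{280n}\prod_{q\ge1}\big(1-\Gamma^{-\sqrt q}\big)^{-S}\le\Gamma^{280n}\exp\Big(\frac{2S}\Gamma\sum_{q\ge1}2^{1-\sqrt q}\Big)\le\exp(CD(n,N)).
$$

Let the $\kappa_{q,s}$ be independent Poisson variables with means $\gamma_{q,s}/\sqrt q$. Fix a cell $I$, and put $t=\tau(I)>0$. We claim that
$$
\mathbb E\log^+\frac1{\tau^\kappa(I)}\le7\log^+\frac1t+\log\Gamma+C. \tag{12}
$$
If $140n|I|\ge t/2$, then $\tau^\kappa(I)\ge t/2$ and (12) holds. Otherwise, let $Q$ be the set of pairs with $\gamma_{q,s}>0$ and $U_{q,s}(I)>2|I|$. The remaining pairs contribute less than $t/2$ to $\tau(I)$. Hence,
$$
Z=\sum_Q\sqrt q\,\kappa_{q,s}U_{q,s}(I)
$$
has mean greater than $t/2$. With $v=\max_Q\sqrt q\,U_{q,s}(I)$, we have $\operatorname{Var}Z\le v\,\mathbb EZ$. Since $\tau^\kappa(I)\ge Z$, Chebyshev's inequality gives
$$
\mathbb P\big(\tau^\kappa(I)<t/4\big)\le\min(1,8v/t).
$$
The density $U_{q,s}$ has period $1/q$, so $U_{q,s}(I)\le|I|+1/q$. For pairs in $Q$, this implies $U_{q,s}(I)<2/q$. The pair attaining $v$ therefore has $\sqrt q<2/v$. Its deterministic term in $\tau^\kappa$ ensures that, for every $\kappa$,
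$$
\tau^\kappa(I)\ge\frac{v}{\Gamma q^{5/2}}\ge\frac{v^6}{32\,\Gamma}.
$$
Consequently, the left side of (12) is at most
$$
\log^+\frac4t+\min\Big(1,\frac{8v}t\Big)\Big(\log(32\Gamma)+6\log^+\frac8t+6\log^+\frac t{8v}\Big).
$$
Since $\min(1,a)\log^+(1/a)\le1$ for $a>0$, this proves (12).

By (11) and (12), $\mathbb E\operatorname{cost}(p,\tau^\kappa)\le CD(n,N)$. Also, $\mathbb E\sum\sqrt q\,\kappa_{q,s}\le70n$. By Markov's inequality, both quantities are at most four times these bounds with probability at least $1/2$. Any such $\kappa$ gives the required member of the list. ∎

The next theorem turns a list of densities into a covering. Its second step adapts the polar derivative argument behind Bernstein-type inequalities [15].

**Theorem 6.** Let $\mathcal F\subseteq\mathcal D_n$ and $L\ge n$. Suppose that there are at most $e^L$ strictly positive densities of mass at most $422n$, such that each $p\in\mathcal F$ has cost at most $L$ with respect to one of them. Then, for $0<\varepsilon\le1$, the set $\mathcal F$ can be partitioned into at most $\exp(CL+Cn/\varepsilon)$ sets of $\Delta$-diameter at most $\varepsilon$.

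*Proof. Step 1: The phase.* Let $\operatorname{cost}(p,\tau)\le L$, with $\tau$ in the list. In the coordinate $x\mapsto\tau([0,x])\in[0,422n)$, a cell $I$ becomes a half-open interval of length $\tau(I)$. It therefore contains a multiple of $2^{-b_I}$, where $b_I=\lceil\log_2^+(1/\tau(I))\rceil$. Choose one such point in each cell, and call the resulting subset of $[0,1)$ the *code* of $p$.

We count the codes. There are at most $e^L$ choices of $\tau$. The integer parts of the chosen coordinates form a non-decreasing sequence of $20n$ integers in $[0,422n)$, and there are at most $2^{442n}$ such sequences. The fractional parts, written in binary with separators, form a word over three letters of length at most $40n+2L$. Thus, there are at most $e^{CL}$ codes.

If $X$ is the code of $p$, then $\big|20F_p(x)-\#(X\cap[0,x])\big|\le1$ for all $x$. So two polynomials $p,p_0$ with the same code satisfy $|F_p-F_{p_0}|\le1/10$. Let $\phi=\log(p/p_0)$. The value $\phi(1)$ is real, so (10) gives $\operatorname{Im}\phi(\zeta_x)=\pi(F_{p_0}(x)-F_p(x))$. By the maximum principle,
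$$
|\operatorname{Im}\phi(\zeta)|\le\pi/10,\qquad|\zeta|\le1. \tag{13}
$$

*Step 2: The gain.* Fix $x\in\mathbb T$ and $a\in\{0,\,2+2i,\,2-2i\}$. Consider the polynomial
$$
p_a=p-a\,e^{\phi(\zeta_x)}p_0=p_0\,\big(e^\phi-a\,e^{\phi(\zeta_x)}\big).
$$
It has degree at most $n$. By (13), the function $e^{\phi-\phi(\zeta_x)}$ has argument in $[-\pi/5,\pi/5]$ on the closed unit disk, so $p_a$ has no zero there. The positivity in (10) holds for any such polynomial, also with complex coefficients. At $\zeta_x$, we have $p_a'/p_a=p_0'/p_0+\phi'/(1-a)$. Hence,
$$
2\operatorname{Re}\frac{\zeta_x\phi'(\zeta_x)}{1-a}\le\nu_{p_0}(x).
$$
Write $\zeta_x\phi'(\zeta_x)/\nu_{p_0}(x)=z_1+iz_2$. The three inequalities read $z_1\le\frac12$ and $-z_1\pm2z_2\le\frac52$. They define the triangle with vertices $(-\frac52,0)$ and $(\frac12,\pm\frac32)$. Therefore,
$$
|\phi'(\zeta_x)|\le\tfrac52\,\nu_{p_0}(x).
$$

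Now fix one $p_0$ for each code. For every $p$ with that code, $\phi(\zeta_x)-\phi(1)$ is a $5\pi$-Lipschitz function of $F_{p_0}(x)\in[0,n]$ that vanishes at $0$. Such functions can be partitioned into $\exp(Cn/\varepsilon)$ sets of uniform diameter at most $\varepsilon$ [16]. Indeed, round their values on a grid of spacing $c\varepsilon$ to a lattice of spacing $c\varepsilon$. Each rounded value leaves boundedly many choices for the next one. Finally, the uniform distance between the functions associated with $p$ and $\tilde p$ is $\Delta(p,\tilde p)$. ∎

Theorems 5 and 6 give the following bound, which is a statement about non-negative matrices alone.

**Corollary 7.** For $0<\varepsilon\le1$, the metric space $(\mathcal F_n,\Delta)$ has an $\varepsilon$-net with at most $\exp\big(CD(n,N)+Cn/\varepsilon\big)$ elements.

## VI. From Covering Numbers to the Estimation Error

For $p\in\mathcal F_n$, define
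$$
V_p=\Big\{\mathrm T_ug:\ \sum_{t\ge0}g_t\zeta^t=\frac{a(\zeta)}{p(\zeta/\beta)}\ \text{ for a real polynomial }a\text{ of degree at most }n\Big\}.
$$
This is a subspace of $\mathbb R^N$ of dimension at most $n+1$. It contains the output of every realization $(\mathrm A,\mathrm b,\mathrm c,d)$ with $\det(\mathbb I-\beta\zeta\mathrm A)=p(\zeta)$, whatever the signs of $\mathrm b,\mathrm c,d$. Let $\Pi_p$ be the orthogonal projection onto $V_p$, and let $W_n=\sup_{p\in\mathcal F_n}\|\Pi_pw\|$.

**Theorem 8.** For every input, $\mathbb EW_n^2\le C\sigma^2D(n,N)$.

*Proof.* We first show that
$$
\|\Pi_p-\Pi_{\tilde p}\|\le11\,\Delta(p,\tilde p). \tag{14}
$$
We may assume that $\Delta=\Delta(p,\tilde p)\le1$. The function
$$
h(\zeta)=\frac{\tilde p(1)\,p(\zeta/\beta)}{p(1)\,\tilde p(\zeta/\beta)}
$$
satisfies $|h-1|\le e^\Delta-1\le2\Delta$ on $|\zeta|=\beta$. Let $\Lambda=\operatorname{diag}(1,\beta,\dots,\beta^{N-1})$. Then $\Lambda(\mathrm T_h-\mathbb I)\Lambda^{-1}$ is the Toeplitz matrix of $h(\beta\zeta)-1$, so its norm is at most $2\Delta$. Since $\beta^{1-N}\le e$, we get $\|\mathrm T_h-\mathbb I\|\le2e\Delta$.

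Lower triangular Toeplitz matrices commute, so $\mathrm T_hV_p=V_{\tilde p}$. Therefore, $\|(\mathbb I-\Pi_{\tilde p})\Pi_p\|\le2e\Delta$. The same holds with $p$ and $\tilde p$ exchanged. Now (14) follows from $\Pi_p-\Pi_{\tilde p}=(\mathbb I-\Pi_{\tilde p})\Pi_p-\Pi_{\tilde p}(\mathbb I-\Pi_p)$.

If $M_1,\dots,M_K$ are matrices of rank at most $r$ and norm at most one, then $\mathbb E\exp(\|M_jw\|^2/(4\sigma^2))\le2^{r/2}$. By Jensen's inequality,
$$
\mathbb E\max_j\|M_jw\|^2\le\sigma^2(4\log K+2r). \tag{15}
$$
For $k\ge0$, let $p_k$ be a point nearest to $p$ in the $2^{-k}$-net of Corollary 7. By (14),
$$
\Pi_p=\Pi_{p_0}+\sum_{k\ge1}(\Pi_{p_k}-\Pi_{p_{k-1}}).
$$
The $k$-th term has rank at most $2n+2$ and norm at most $33\cdot2^{-k}$. As $p$ varies, it takes at most $\exp(CD(n,N)+Cn2^k)$ values. By (15) and Minkowski's inequality,
$$
(\mathbb EW_n^2)^{1/2}\le C\sigma\sum_{k\ge0}2^{-k}\sqrt{D(n,N)+n2^k}\le C\sigma\sqrt{D(n,N)}.\qquad∎
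$$

*Proof of Theorem 1.* Fix $g\in\mathscr I_n$. Put $a=\|\mathrm T_u(\hat g-g^\star)\|$ and $b=\|\mathrm T_u(g-g^\star)\|$. The difference $\hat g-g$ has a realization whose state matrix is block diagonal, stable, non-negative and of size $2n$. Hence, $\mathrm T_u(\hat g-g)\in V_p$ for some $p\in\mathcal F_{2n}$. Expanding (1), we obtain
$$
a^2\le b^2+2\langle w,\mathrm T_u(\hat g-g)\rangle+\sigma^2\le b^2+2W_{2n}(a+b)+\sigma^2.
$$
Since $2W_{2n}(a+b)\le\frac12(a^2+b^2)+4W_{2n}^2$, it follows that
$$
a^2\le3b^2+8W_{2n}^2+2\sigma^2. \tag{16}
$$
Take expectations, and use Theorem 8 with $D(2n,N)\le2D(n,N)$. Taking the infimum over $g$ completes the proof. ∎

## VII. Weaker Side-Information and Extensions

The class $\mathscr I_n$ encodes three pieces of information: the number of states, positivity and stability. We remove each of them in turn.

### A. Unknown Number of States

The size of the smallest non-negative realization is rarely known. The standard penalization method [17] adapts to it at the cost of a constant factor.

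**Corollary 9.** There is a universal $\lambda>0$ with the following property. Let $(\hat n,\hat g)$ be measurable and minimize
$$
\|y-\mathrm T_ug\|^2+\lambda\sigma^2D(n,N)
$$
over $n\ge1$ and $g\in\mathscr I_n$, to within $\sigma^2$. Then, for every input and every $g^\star$,
$$
\mathbb E\|\mathrm T_u(\hat g-g^\star)\|^2\le\inf_{n\ge1,\ g\in\mathscr I_n}\Big\{3\|\mathrm T_u(g-g^\star)\|^2+C\sigma^2D(n,N)\Big\}.
$$

*Proof.* Each $W_k$ is a $1$-Lipschitz function of $w$. Gaussian concentration [17] gives $\mathbb P(W_k>\mathbb EW_k+\sigma t)\le e^{-t^2/2}$ for $t\ge0$. Hence, $\xi=\sup_k(W_k-\mathbb EW_k-\sigma\sqrt k)_+$ satisfies $\mathbb E\xi^2\le2\sigma^2\sum_ke^{-k/2}$. By Theorem 8 and the subadditivity of $D$, there is a universal $\lambda$ such that
$$
8W_{n+\hat n}^2\le2\lambda\sigma^2\big(D(n,N)+D(\hat n,N)\big)+16\xi^2.
$$
The derivation of (16) now gives
$$
a^2\le3b^2+8W_{n+\hat n}^2+2\lambda\sigma^2\big(D(n,N)-D(\hat n,N)\big)+2\sigma^2.
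$$
The terms containing $\hat n$ cancel, and the claim follows by taking expectations. ∎

### B. Without Positivity

For comparison, the same argument shows that the bound for $\mathscr E_n$ in Corollary 3 cannot be increased. For each $k\ge0$ with $2^k\le N$, cut the set $2^{-k-1}<1-|\lambda|\le2^{-k}$ into $2^k$ equal sectors. These at most $2N$ boxes cover the disk $|\lambda|\le\beta$. Within one box, the Poisson kernels summed in (10) agree up to a universal factor.

For an arbitrary stable $\mathrm A$, replace each eigenvalue of $\beta\mathrm A$ by a fixed point of its box. The resulting sum of Poisson kernels has mass $n$ and dominates $c\,\nu_p$, so the cost is at most $Cn$. There are at most $\binom{2N+n}{n}$ such sums. Theorem 6 and the arguments of Section VI then give $R(\mathscr G_n,u)\le C\sigma^2n\log(2+N/n)$. In the cases covered by Corollary 3, external positivity therefore changes the minimax risk by at most a constant factor.

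### C. Without Stability

The real $4\times4$ circulant matrix with eigenvalues $2,\ re^{i\vartheta},\ 0,\ re^{-i\vartheta}$ has entries $\frac12(1+r\cos(\vartheta+\frac{k\pi}2))$, $k=0,\dots,3$. These are non-negative for $0\le r\le1$. Moreover,
$$
2(\mathrm A^t)_{11}=r^t\cos(\vartheta t)+\tfrac12(2^t+0^t),\qquad\text{where }0^0=1.
$$
The last term does not depend on $\vartheta$. Thus, under Assumption 1 with $m\ge3$, the third construction of Appendix A, with $k=1$, gives the lower bound $c\,\sigma^2\log m$ for non-negative realizations with four states that are allowed to be unstable. Stability cannot be dropped from Theorem 1.

## VIII. Conclusion

We have measured the value of positivity side-information by the worst-case output error in Gaussian noise. A stable non-negative realization with $n$ states guarantees a risk of order at most $\sigma^2n\log(2+\frac{\log N}n)$ for every input. Under the excitation and order conditions of Corollary 3, this rate is optimal, while external positivity leaves the rate of unconstrained stable systems unchanged.

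This supports the view of [3] that internal positivity is the stronger side-information, and it locates the gain in the size of the non-negative realization. Our results do not give a risk bound for the quadratic program of [3]. Whether a polynomial-time estimator attains the optimal rate remains open.

## Appendix

### A. Proof of Theorem 2

We use the standard lower bound for sparse vectors in the following form. Let $1\le k\le J$, and let the sequences $h^1,\dots,h^J$ satisfy
$$
\Big\|\mathrm T_u\sum_ja_jh^j\Big\|\asymp\gamma\|a\|,\qquad a\in\mathbb R^J, \tag{17}
$$
for some $\gamma>0$. Suppose that for every $\epsilon>0$ there is a sequence $h^0$ such that $h^0+\epsilon\sum_{j\in Z}h^j\in\mathscr C$ for all $Z\subseteq\{1,\dots,J\}$ with at most $k$ elements. Then
$$
R(\mathscr C,u)\ge c\,\sigma^2k\log(2+J/k). \tag{18}
$$
Indeed, the Varshamov–Gilbert bounds [17, Lemmas 4.7 and 4.10] provide $K\ge2$ such sets $Z$, with $\log K\ge ck\log(2+J/k)$ and pairwise symmetric differences of size at least $ck$. Take $\epsilon^2=c\,\sigma^2\log K/(\gamma^2k)$ with $c$ small. The pairwise Kullback–Leibler divergences of the observations are then at most $\frac12\log K$. By Birgé's form of Fano's lemma [17, Corollary 2.18], every test errs with probability at least $1/(2e+1)$ under one of the hypotheses. The squared distances between the noiseless outputs are at least $c\,\sigma^2\log K$, which gives (18).

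To verify (17), let $g^{[l]}$ denote the restriction of $g$ to $\{lm,\dots,(l+1)m-1\}$. Delaying an impulse response delays and truncates the output. Hence, Assumption 1 implies $\|\mathrm T_ug^{[l]}\|\le2\alpha\|g^{[l]}\|$ for every $l$. By the triangle inequality,
$$
\sum_{l\ge1}\|g^{[l]}\|\le\tfrac16\|g\|\quad\Longrightarrow\quad\tfrac\alpha2\|g\|\le\|\mathrm T_ug\|\le3\alpha\|g\|. \tag{19}
$$

*Finite impulse responses.* Let $k=J=n$ and $h^0=0$, and let $h^j$ be the unit impulse at time $j-1$. Non-negative combinations of the $h^j$ are realized by a shift register, so they belong to $\mathscr I_n$. Assumption 1 gives (17). Thus, $R(\mathscr I_n,u)\ge c\,\sigma^2n$.

*Real poles.* As in [8], we use geometrically spaced scales. Let $J=\lfloor\log_{100}(m/3)\rfloor$. If $J<n$, then $\log m\le Cn$, and part i) follows from the previous construction. Otherwise, let $k=n$, $h^0=0$, and
$$
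\lambda_j=1-100^{-j},\qquad h^j_t=(1-\lambda_j^2)^{1/2}\lambda_j^t,\qquad1\le j\le J.
$$
These are unit vectors with $0\le\langle h^j,h^{j'}\rangle\le2\cdot10^{-|j-j'|}$. By Gershgorin's theorem, $g=\sum a_jh^j$ satisfies $\frac12\|a\|^2\le\|g\|^2\le\frac32\|a\|^2$. Advancing $g$ by $lm$ steps multiplies $a_j$ by $\lambda_j^{lm}\le e^{-3l}$. Hence, $\|g^{[l]}\|\le\sqrt3\,e^{-3l}\|g\|$, and (19) gives (17). A non-negative combination of at most $n$ of the $h^j$ has a stable diagonal non-negative realization with $n$ states. Since $J\ge c\log m$, (18) proves part i).

*Damped sinusoids.* Let $k=\lfloor(n-1)/2\rfloor$, $J=\lfloor(m-1)/2\rfloor$, and
$$
h^0_t=\epsilon k\rho^t,\qquad h^j_t=e^{-3t/m}\cos(2\pi jt/m),\qquad1\le j\le J.
$$
For $g=\sum_{j\ge1}a_jh^j$, orthogonality of the cosines gives $\|g^{[0]}\|\asymp\sqrt m\,\|a\|$. Periodicity gives $\|g^{[l]}\|=e^{-3l}\|g^{[0]}\|$. Thus, (19) gives (17). Since $\rho>e^{-3/m}$, each sequence $h^0+\epsilon\sum_{j\in Z}h^j$ with $\#Z\le k$ is non-negative. It has order at most $2k+1\le n$, and its ratio to $\rho^t$ tends to $\epsilon k>0$. Since $k\ge n/4$ and $J\ge m/4$, (18) proves part ii). ∎

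### B. Proof of Corollary 3

For the impulse input, $\mathrm T_u=\mathbb I$, so Assumption 1 holds with $m=N$.

For independent uniform signs, take $m=\lfloor N^{1/3}\rfloor$ and consider the Gram matrix of the first $m$ columns of $\mathrm T_u$. Its diagonal entries lie in $[N-m,N]$. Each off-diagonal entry is a sum of at most $N$ products $u_tu_{t+l}$ with a fixed $l\ge1$, and these products are independent uniform signs. By Hoeffding's inequality, all off-diagonal entries are at most $2\sqrt{N\log N}$ in modulus, with probability at least $1-2m^2N^{-2}$. By Gershgorin's theorem, the eigenvalues are then $(1+o(1))N$, so Assumption 1 holds for large $N$. Finally, for $n\le N^{1/4}$ and large $N$, we have $D(n,m)\asymp D(n,N)$ and $\log(2+m/n)\asymp\log(2+N/n)$. Theorems 1 and 2 give the claim. ∎
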